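\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\br}[1]{\langle#1\rangle}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sa}{\mathcal{S}_{\alpha}}
\newcommand{\Pa}{\mathcal{P}_{\alpha}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Da}{{}^{C}\!D^{\alpha}_{t}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{Step-(#1):}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

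\title[Hautus tests for partial null controllability]{Hautus tests for $L^p$-partial null controllability of abstract fractional differential equations and inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give stationary criteria for steering the Caputo system $\Da q=\A q+\B u+f$, $0<\alpha<1$, to zero at a prescribed time by $L^p$ controls, $1/\alpha<p<\infty$. Here $\A$ may be any generator of a $C_0$-semigroup on a complex Banach space, and $\B$ is bounded. All initial states and all $L^p$ sources can be controlled if and only if the operators $[\lambda-\A,\B]$ are surjective uniformly in $\lambda\in\CC$, for the graph norm of $\A$. For a reflexive control space and $f=0$, sufficiently smooth states can be controlled in every time if and only if an iterated form of this test holds. Both properties are therefore independent of $\alpha$ and $p$. For sources in $L^r$, $r>p$, a finite surjectivity constant of size $o(\sqrt{\log|\lambda|})$ is sufficient, whereas $O(\sqrt{\log|\lambda|})$ is not, even for $f=0$ in a Hilbert space. We apply the results to sublinear inclusions with nonlocal conditions in reflexive spaces and to underactuated cross-diffusion systems on the torus.
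\end{abstract}

\maketitle

\section{Introduction}

Evolution equations with a fractional time derivative describe diffusion and relaxation in media with memory (see \cite{Pod,Pr}). Memory restricts what a control can achieve. L\"u and Zuazua \cite{LZ} showed that a linear Caputo system cannot be controlled so as to remain at rest once the control is switched off. One can still ask that the state vanish at the final time. This is called partial, or terminal, null controllability.

Kumbhakar, Deeksha and Pandey \cite{KDP} study this property for the inclusion
\begin{equation}\label{inc}
\begin{cases}
\Da q(t)\in \A q(t)+F(t,q(t))+\B u(t), & t\in I=[0,\nu];\\
q(0)\in x_0+g(q).
\end{cases}
\end{equation}
Here $0<\alpha<1$, $\A$ generates a $C_0$-semigroup on a Banach space $X$, the operator $\B:U\to X$ is bounded, $u\in L^p(I,U)$, and $F$ and $g$ are multivalued. The associated linear system is
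\begin{equation}\label{lin}
\Da q(t)=\A q(t)+\B u(t)+f(t),\quad t\in I;\qquad q(0)=x_0,
\end{equation}
with $f\in L^r(I,X)$. Throughout the paper $p,r\in(1/\alpha,\infty)$. The solution operators $\Sa$ and $\Pa$ are recalled in Section 2.

\begin{definition}
The mild solution of \eqref{lin} is the continuous function
\[
q(t)=\Sa(t)x_0+\int_0^t\Pa(t-s)\big(f(s)+\B u(s)\big)\,ds .
\]
A mild solution of \eqref{inc} is a function $q$ given by this formula with $x_0+w$ in place of $x_0$, where $w\in g(q)$ and $f\in S_F(q)=\{f\in L^r(I,X): f(t)\in F(t,q(t))\text{ a.e.}\}$.
\end{definition}

\begin{definition}
A system is \emph{partially null controllable} on $I$ if for every $x_0\in X$ there are $u\in L^p(I,U)$ and a mild solution with $q(\nu)=0$. We say that $(\mathbf U_{p,r})$ holds if \eqref{lin} is partially null controllable for every $f\in L^r(I,X)$.
\end{definition}

The controllability theorem of \cite{KDP} takes $(\mathbf U_{p,2})$ as a hypothesis, and the example there has $\B$ equal to the identity. Hypotheses of this kind also appear in \cite{DM,KP}. The underlying question is which pairs $(\A,\B)$ satisfy them. In finite dimensions the answer is the Kalman condition \cite{MA}. For self-adjoint generators with compact resolvent, Chorfi, Et-tahri and Maniar \cite{CEM} recently obtained controllability under full actuation, and a criterion for non-controllability by $L^\infty$ controls. That criterion covers the fractional heat equation controlled from a non-dense subset.

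For first order systems, the Hautus test \cite{Ha} characterizes exact controllability when the generator is a bounded operator on a Hilbert space \cite{Ta}. Its extension to unbounded generators, conjectured in \cite{RW}, is false in general \cite{JZ}. The closest positive result is due to Haak and Schwenninger \cite{HS}. They prove the conjecture for bounded analytic semigroups on Hilbert spaces that satisfy lower square function estimates. In Banach spaces they use a randomized test and $\gamma$-norms in place of Lebesgue norms. Tests with growing constants were used for self-adjoint parabolic equations in \cite{DuM}. We know of no earlier test that characterizes partial null controllability for general unbounded generators.

Let $D$ be the domain of $\A$ with the norm $\norm{\xi}_D=\norm\xi+\norm{\A\xi}$. Give $D\times U$ the sum norm, and for $\lambda\in\CC$ put
\begin{equation}\label{K}
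H(\lambda)(\xi,v)=(\lambda-\A)\xi+\B v,\qquad
\K(\lambda)=\sup_{\norm x\le1}\inf\{\norm\zeta_{D\times U}:H(\lambda)\zeta=x\}.
\end{equation}
Thus $\K(\lambda)$ is finite exactly when $H(\lambda)$ is onto. We prove the following.
\begin{itemize}
\item[(1)] For arbitrary Banach spaces $X$ and $U$, property $(\mathbf U_{p,p})$ holds if and only if $\K$ is bounded. In particular it does not depend on $\alpha$, $p$ or $\nu$. It is also equivalent to partial null controllability without a source for all pairs close to $(\A,\B)$. For $r<p$, property $(\mathbf U_{p,r})$ holds if and only if both $\K$ and $\A$ are bounded (Theorem \ref{A}). This decides the hypothesis of \cite{KDP} for $p\ge2>1/\alpha$.
\item[(2)] Let $U$ be reflexive and $f=0$. In every time, all states in the domain of some power of $\A$ can be steered to zero if and only if an iterated Hautus test holds (Theorem \ref{B}). This property is again independent of $\alpha$ and $p$.
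\item[(3)] If $\K$ is finite and $\K(\lambda)=o(\sqrt{\log|\lambda|})$, then $(\mathbf U_{p,r})$ holds for all $r>p$. With $O$ in place of $o$, partial null controllability can fail even for $f=0$ (Theorem \ref{C}).
\item[(4)] Let $X$ and $U$ be reflexive. Then \eqref{inc} is partially null controllable for all convex valued, weakly closed, sublinear $F$ and $g$ as in Section 2.4, with $r=p$, if and only if $\K$ is bounded (Theorem \ref{D}).
\end{itemize}
No square function estimate or compactness is assumed. For $r>p$ and arbitrary initial states we obtain a sufficient condition and a necessary one, but not a characterization.

Section 2 contains the preliminaries and hypotheses. Section 3 proves the resolvent estimate behind the sufficiency statements. Section 4 gives the controllability results, Section 5 an application, and Section 6 is an appendix.

\section{Preliminaries}

All spaces are complex and $X\ne\{0\}$. We write $yT=y\circ T$ for a functional $y$ and an operator $T$, and $\norm\cdot_p$ for $L^p$ norms on $I$. Further,
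\[
\br\lambda=1+|\lambda|,\qquad \theta_p=\frac1{\alpha p}\in(0,1),\qquad
\Sigma(\beta,a)=\{\mu:|\arg\mu|\le\beta,\ |\mu|\ge a\},
\]
$R(\mu)=(\mu-\A)^{-1}$, and $c_\B=\max\{1,\norm\B\}$.

\subsection{Fractional solution operators}
The following hypothesis is in force throughout.
\begin{itemize}
\item[\textbf{(T)}] $\A$ is closed and densely defined, and there are $\vartheta\in(\alpha\pi/2,\pi/2)$ and $\omega,M\ge1$ such that $R(\mu)$ exists and $\norm{R(\mu)}\le M/|\mu|$ on $\Sigma(\vartheta,\omega)$.
\end{itemize}
Every generator of a $C_0$-semigroup satisfies \textbf{(T)} for every $\alpha\in(0,1)$. Under \textbf{(T)}, $R(\mu)$ is bounded in $\LL(X,D)$ on $\Sigma(\vartheta,\omega)$, and $R(s)x\to0$ in $D$ as $s\to+\infty$. By a Neumann series, small perturbations of $\A$ in $\LL(D,X)$ satisfy \textbf{(T)} with the same $\vartheta,\omega$, and they have equivalent graph norms.

Fix $\varphi\in(\pi/2,\pi)$ and $\vartheta_1$ with $\alpha\varphi<\vartheta_1<\vartheta$. Put $z_0=(2\omega)^{1/\alpha}$, and let $\mathcal C$ be the boundary of $\Sigma(\varphi,z_0)$, oriented upwards. For $t>0$ set
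\[
\II_t[\Phi]=\frac1{2\pi i}\int_{\mathcal C}e^{zt}\Phi(z)\,dz,\qquad
\Sa(t)=\II_t[z^{\alpha-1}R(z^\alpha)],\qquad \Pa(t)=\II_t[R(z^\alpha)].
\]
In the notation of \cite{KDP}, $\Pa(t)=t^{\alpha-1}\mathcal T_\alpha(t)$. The following facts are standard \cite{Ba,Pr}. Both families are continuous from $(0,\infty)$ to $\LL(X,D)$ and are $O(e^{z_0t})$ at infinity. Moreover $\Sa(t)x\to x$ as $t\to0$, $\Sa'=\A\Pa$, and
\begin{gather}
\norm{\Pa(t)}\le Ct^{\alpha-1},\qquad \norm{\A\Pa(t)}\le Ct^{-1},\qquad 0<t\le\nu,\label{Pb}\\
R(z^\alpha)x=\lim_{\varepsilon\to0}\int_\varepsilon^\infty e^{-zt}\Pa(t)x\,dt,\qquad \operatorname{Re}z>z_0.\label{Lap}
\end{gather}
The limit in \eqref{Lap} holds in $D$, as one sees by integrating $\A\Pa=\Sa'$ by parts.

Let $\mathcal O=\CC\setminus\Sigma(\vartheta_1,3\omega/2)$. This open set contains the complement of $\Sigma(\vartheta,\omega)$. For $\lambda\in\mathcal O$ and $z\in\mathcal C$,
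\begin{equation}\label{sep}
|z^\alpha-\lambda|\ge c\,(|z|^\alpha+\br\lambda).
\end{equation}
For $\lambda\in\mathcal O$, Hankel's formula gives the Mittag-Leffler functions
\begin{equation}\label{ML}
\II_t\Big[\frac{z^{\alpha-1}}{z^\alpha-\lambda}\Big]=E_\alpha(t^\alpha\lambda),\qquad
\II_t\Big[\frac1{z^\alpha-\lambda}\Big]=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha\lambda)=:e_\lambda(t).
\end{equation}
By \cite[Theorem 1.4]{Pod},
\begin{equation}\label{asy}
\lambda E_\alpha(\nu^\alpha\lambda)\longrightarrow-\frac{\nu^{-\alpha}}{\Gamma(1-\alpha)}\qquad\text{as }\lambda\to\infty\text{ in }\mathcal O.
\end{equation}
Finally, induction on $n\ge0$ gives, for all $\lambda\in\CC$,
\begin{equation}\label{alg}
x=(\lambda-\A)\sum_{j=0}^{n-1}(\omega-\lambda)^jR(\omega)^{j+1}x+(\omega-\lambda)^nR(\omega)^nx .
\end{equation}

\subsection{Partial null controllability}
Define bounded operators $\GG:L^r(I,X)\to X$ and $\W:L^p(I,U)\to X$ by
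\[
\GG f=\int_0^\nu\Pa(t)f(\nu-t)\,dt,\qquad \W u=\int_0^\nu\Pa(t)\B u(\nu-t)\,dt .
\]
Then $(\mathbf U_{p,r})$ says that the range of $\W$ contains those of $\Sa(\nu)$ and $\GG$. For $y\in D^*$ put
\[
o_y(t)=\norm{y\Pa(t)\B}_{U^*},\qquad t>0 .
\]
If $y\in X^*$, then $\norm{y\W}=\norm{o_y}_{p'}$. We use the usual range inclusion lemma (see \cite{Vi}).

\begin{lemma}\label{range}
Let $Y$ be a Banach space and $T\in\LL(Y,X)$. If $\operatorname{Im}T\subset\operatorname{Im}\W$, there is $C$ such that every $Tx$ equals some $\W u$ with $\norm u_p\le C\norm x$. If $U$ is reflexive and $\norm{yT}\le C\norm{y\W}$ for all $y\in X^*$, then $\operatorname{Im}T\subset\operatorname{Im}\W$.
\end{lemma}

\subsection{Hautus tests}
The open mapping theorem in its dual form gives
\begin{equation}\label{dual}
1/\K(\lambda)=\inf\{\norm{yH(\lambda)}_{(D\times U)^*}: y\in X^*,\ \norm y=1\}.
\end{equation}
Hence $1/\K$ is a Lipschitz function of $\lambda$, of $\A\in\LL(D,X)$ and of $\B$. Note also that
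\begin{equation}\label{gain}
H(\lambda)\zeta=x,\quad \zeta=(\xi,v)\quad\Longrightarrow\quad \br\lambda\norm\xi\le c_\B\norm\zeta+\norm x .
\end{equation}

\begin{definition}
Let $N\ge0$ and $\kappa\in[0,1]$, with $N\kappa=0$. Condition $(\mathbf H_{N,\kappa})$ holds if there is $K\ge1$ with the following property, where $k(\lambda)=(K^2+\kappa\log\br\lambda)^{1/2}$. For all $\lambda\in\CC$ and $x\in X$ there are $\zeta_j=(\xi_j,v_j)\in D\times U$, $j\ge0$, such that
\begin{equation}\label{chain}
H(\lambda)\zeta_0=x,\qquad H(\lambda)\zeta_{j+1}=-\xi_j,\qquad
\norm{\zeta_j}\le k(\lambda)^{j+1}\br\lambda^{N-j}\norm x .
\end{equation}
The \emph{iterated Hautus test} is the condition that $(\mathbf H_{N,0})$ holds for some $N$.
\end{definition}

The equations in \eqref{chain} say that $\zeta(\mu)=\sum_j(\mu-\lambda)^j\zeta_j$ solves $H(\mu)\zeta(\mu)=x$. Such series are classical for holomorphic families of surjections; see \cite{Sl}.

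\begin{lemma}\label{KH}
If $\K$ is bounded, then $(\mathbf H_{0,0})$ holds. If $\K$ is finite everywhere and $\K(\lambda)=o(\sqrt{\log|\lambda|})$ at infinity, then $(\mathbf H_{0,\kappa})$ holds for every $\kappa\in(0,1]$.
\end{lemma}

\begin{proof}
A finite $\K$ is locally bounded by \eqref{dual}. So in both cases we can choose $K$ with $1+2c_\B\K\le k$. By \eqref{gain}, every equation $H(\lambda)\zeta=x$ then has a solution with $\norm\zeta\le k(\lambda)\norm x$ and $\norm\xi\le k(\lambda)\br\lambda^{-1}\norm x$. Iterating gives \eqref{chain}.
\end{proof}

\subsection{Hypotheses on the multivalued terms}
These are used only in Theorem \ref{D} and Lemma \ref{sel}.
\begin{itemize}
\item[\textbf{(F1)}] $F:I\times X\multimap X$ has nonempty closed convex values, and $F(\cdot,x)$ has a strongly measurable selection for each $x$.
\item[\textbf{(F2)}] For a.e.\ $t$, the graph of $F(t,\cdot)$ is weakly sequentially closed.
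\item[\textbf{(F3)}] There are $\eta_l\in L^r(I)$, $l\in\mathbb N$, with $\liminf_l\norm{\eta_l}_r/l=0$, such that for a.e.\ $t$ we have $\norm{F(t,x)}\le\eta_l(t)$ whenever $\norm x\le l$.
\item[\textbf{(g)}] $g:C(I,X)\multimap X$ has nonempty convex values and a weakly sequentially closed graph, and $g_l=\sup_{\norm q\le l}\norm{g(q)}$ satisfies $g_l/l\to0$.
\end{itemize}

\section{Resolvent estimate}

The next theorem bounds the whole resolvent by its restriction to the range of $\B$. Put $\beta=\alpha\pi/4$.

\begin{theorem}\label{RE}
Assume $(\mathbf H_{N,\kappa})$. There are $\gamma\ge0$ and constants $C_n$, $n\ge0$, with the following property. Let $a\ge4\omega$ and $y\in D^*$. Let $b:[a/2,\infty)\to[0,\infty)$ be nonincreasing, with $\norm{yR(\mu)\B}\le b(|\mu|)$ on $\Sigma(\beta,a)$. Then
\begin{equation}\label{re}
\norm{yR(s)^{n+1}}_{X^*}\le e^{C_n\log^3a}\int_{a/2}^\infty\frac{\rho^\gamma\, b(\rho)}{(s+\rho)^{n+1}}\,d\rho,\qquad s\ge4a .
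\end{equation}
If $N=0$, one can take $\gamma=c_0\kappa$, where $c_0$ depends only on $\norm\B$.
\end{theorem}

\begin{proof}
For $n\ge1$ we have $y(R(s)^nx)=n\int_s^\infty y(R(t)^{n+1}x)\,dt$. So \eqref{re} for $n$ implies \eqref{re} for $n-1$, and we may assume $n>N+1$. Constants $C,c$ below are independent of $a,y,b,s$. The letter $\Lambda$ stands for a varying quantity of the form $e^{C\log^3a}$.

\step{i} \emph{Local solutions.} Put
\[
S=\Sigma(\beta,a),\qquad \Omega=\CC\setminus\Sigma(\beta/2,2a),\qquad \delta(\lambda)=\frac{\br\lambda}{2k(\lambda)} .
\]
Let $\mathbb D(\lambda)$ be the closed disc with centre $\lambda$ and radius $\delta(\lambda)$. Condition \eqref{chain} persists when $K$ is increased, and $\delta(\lambda)\le\br\lambda/(2K)$. We fix $K$, independently of $a$, so large that:
\begin{itemize}
\item on each such disc, $\br\cdot$, $k$ and $\delta$ are within a factor $2$ of their values at the centre;
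\item $\mathbb D(\lambda)\subset\Omega$ if $\lambda\notin S$, and $\mathbb D(\lambda)\subset\Sigma(\vartheta,\omega)$ if $\lambda\in S$.
\end{itemize}
We also note that
\begin{equation}\label{geo}
c(s+|\lambda|)\le|s-\lambda|\le s+|\lambda|,\qquad \lambda\in\Omega,\ s\ge4a .
\end{equation}
For $\lambda_0\in\CC$ and $x\in X$, the power series built from \eqref{chain} defines a function $\zeta^x$, holomorphic near $\mathbb D(\lambda_0)$, with
\begin{equation}\label{loc}
H(\lambda)\zeta^x(\lambda)=x,\qquad \norm{\zeta^x(\lambda)}\le2k(\lambda_0)\br{\lambda_0}^N\norm x\quad\text{on }\mathbb D(\lambda_0).
\end{equation}

\step{ii} \emph{A maximum principle.} Define
\[
h(\lambda)=\sup\{|y(\xi)|:\ (\xi,v)\in\ker H(\lambda),\ \norm{(\xi,v)}\le1\}.
\]
Then $h\le\norm y_{D^*}$. For $\mu\in S$ the elements of the kernel satisfy $\xi=-R(\mu)\B v$, so $h(\mu)\le b(|\mu|)$. Put
\[
\chi=\kappa\log(4c_\B)+NK^2,\qquad V(\lambda)=64\big(K^2\log(4c_\B)+\chi+\chi\log\br\lambda\big).
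\]
We claim that if $\phi\in C^2(\Omega)$ is bounded above and $\Delta\phi\ge V(\lambda)\br\lambda^{-2}$, then
\begin{equation}\label{max}
\sup_\Omega he^\phi=\sup_{\Omega\cap S}he^\phi .
\end{equation}

Let $\mathcal M$ be the left side. It is finite, and we may assume that it is positive. Take $\lambda_0\notin S$ and $\zeta_*=(\xi_*,v_*)\in\ker H(\lambda_0)$ with $\norm{\zeta_*}\le1$. The holomorphic function
\[
(\xi(\lambda),v(\lambda))=\zeta_*-(\lambda-\lambda_0)\zeta^{\xi_*}(\lambda)
\]
takes its values in $\ker H(\lambda)$. By \eqref{gain}, $\norm{\xi_*}\le c_\B/\br{\lambda_0}$. So by \eqref{loc} this function has norm at most $\Theta=2c_\B\br{\lambda_0}^N$ on $\mathbb D(\lambda_0)$. Consequently $|y(\xi(\lambda))|\le\Theta\mathcal Me^{-\phi(\lambda)}$ there.

Since $N\kappa=0$, on the same disc we have
\[
\Delta\phi\ge\frac{16\,(K^2\log(4c_\B)+\chi\log\br{\lambda_0})}{\br{\lambda_0}^2}=\frac{4\log(2\Theta)}{\delta(\lambda_0)^2}.
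\]
The mean of $\phi$ over the boundary circle is therefore at least $\phi(\lambda_0)+\log(2\Theta)$. The sub-mean value inequality for $\log|y(\xi(\lambda))|$ now gives $|y(\xi_*)|\le\frac12\mathcal Me^{-\phi(\lambda_0)}$. Thus $he^\phi\le\mathcal M/2$ outside $S$, which proves \eqref{max}.

\step{iii} \emph{The weight.} On $\Omega$ write $\log(4a-\lambda)=\sigma+i\psi$ with $|\psi|<\pi$, and put $\ell=a+|\lambda|$. By \eqref{geo}, $|\sigma-\log\ell|\le C$. So we can fix $L$, independently of $a$, with $L-1+128\chi\sigma\ge2V$ on $\Omega$. For $\tau\in\mathbb R$ let
\[
\phi=-(\sigma-\tau)^2+(L+128\chi\sigma)\psi^2+4V(4a)\sum_{1\le2^j\le1+4a}\log\frac{4^j+|\lambda|^2}{|4a-\lambda|^2}.
\]
The sum has $O(\log a)$ terms, each of size $O(\log a)$, and $V(4a)=O(\log a)$. Hence the last term of $\phi$ is $O(\log^3a)$, and $\phi$ is bounded above. Moreover,
\[
\Delta\phi=\frac{2(L-1+128\chi\sigma)}{|4a-\lambda|^2}+4V(4a)\sum_{1\le2^j\le1+4a}\frac{4^{j+1}}{(4^j+|\lambda|^2)^2},
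\]
and all these terms are positive. If $|\lambda|\ge4a$, the first is at least $V(\lambda)\br\lambda^{-2}$. If $|\lambda|<4a$, the same is true of the term with $2^j\le\br\lambda<2^{j+1}$. So \eqref{max} applies.

Given $\lambda\in\Omega$, choose $\tau=\sigma(\lambda)$. Then $e^{-\phi(\lambda)}\le\Lambda$, while for $\mu\in\Omega\cap S$,
\[
e^{\phi(\mu)}\le\Lambda|\mu|^{128\pi^2\chi}e^{-(\sigma(\mu)-\sigma(\lambda))^2},\qquad \big|\sigma(\mu)-\log|\mu|\big|\le C .
\]
Put $d(\rho,\ell)=\min\{\rho/\ell,\ell/\rho\}$. The Gaussian factor is at most $C\,d(|\mu|,\ell)^{n+2+N+\kappa}$. Set
\[
\gamma=128\pi^2\chi+N+\kappa,
\]
which has the stated form when $N=0$. From \eqref{max} and $\ell\,d(\rho,\ell)\le\rho$ we obtain
\begin{equation}\label{hb}
\ell^{N+\kappa}h(\lambda)\le\Lambda\sup_{\rho\ge a}\rho^\gamma b(\rho)d(\rho,\ell)^{n+2}
\le\Lambda\int_{a/2}^\infty\rho^\gamma b(\rho)d(\rho,\ell)^{n+2}\frac{d\rho}\rho .
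\end{equation}
The second inequality uses the monotonicity of $b$ on $[\rho/2,\rho]$.

\step{iv} \emph{Extension of the resolvent across the spectrum.} The radius $\delta$ is slowly varying. By \cite[Theorem 1.4.10]{Ho} there is a smooth, nonnegative, locally finite partition of unity $(\pi_i)$ on $\CC$, with $\operatorname{supp}\pi_i\subset\mathbb D(\lambda_i)$ and $\sum_i|\nabla\pi_i|\le C/\delta$.

Fix $x$ with $\norm x\le1$. On $\mathbb D(\lambda_i)$ let $\zeta^{(i)}(\lambda)=(R(\lambda)x,0)$ if $\lambda_i\in S$, and let $\zeta^{(i)}$ be the solution \eqref{loc} otherwise. Put
\[
(\xi(\lambda),v(\lambda))=\sum_i\pi_i(\lambda)\zeta^{(i)}(\lambda),\qquad \Psi(\lambda)=y(\xi(\lambda)).
\]
The function $\Psi$ is smooth on $\CC$ and is $O(\br\lambda^{N+1})$. It equals $y(R(\lambda)x)$ near $\CC\setminus\Omega$, because discs centred outside $S$ lie in $\Omega$.

Since $H(\lambda)\zeta^{(i)}(\lambda)=x$ and $\sum_i\bar\partial\pi_i=0$, the vector
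$\bar\partial(\xi,v)=\sum_i(\bar\partial\pi_i)\zeta^{(i)}$
belongs to $\ker H(\lambda)$. Its norm is at most $Ck(\lambda)^2\br\lambda^{N-1}$. As $k^2\le K^2\br\lambda^\kappa$ and $\br\lambda\le\ell\le a\br\lambda$, we get
\begin{equation}\label{dbar}
|\bar\partial\Psi(\lambda)|\le Ca\,\ell^{N+\kappa-1}h(\lambda),\qquad\lambda\in\Omega .
\end{equation}

\step{v} \emph{Conclusion.} Apply the Cauchy--Pompeiu formula to $\Psi$ on a large disc and differentiate $n$ times at $s\ge4a$. The boundary integral tends to zero as the disc grows, because $n>N+1$. Therefore
\[
|y(R(s)^{n+1}x)|\le\frac1\pi\int_\Omega\frac{|\bar\partial\Psi(\lambda)|}{|\lambda-s|^{n+1}}\,d^2\lambda .
\]
By \eqref{geo}, \eqref{hb}, \eqref{dbar} and polar coordinates, the right side is at most
\[
\Lambda\int_{a/2}^\infty\rho^\gamma b(\rho)\int_0^\infty\frac{d(\rho,\ell)^{n+2}}{(s+\ell)^{n+1}}\,d\ell\,\frac{d\rho}\rho .
\]
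Since $s+\ell\ge(s+\rho)\min\{1,\ell/\rho\}$, the inner integral is at most $C\rho(s+\rho)^{-n-1}$. Taking the supremum over $x$ proves \eqref{re}.
\end{proof}

\section{Partial null controllability}

We first obtain controls from Theorem \ref{RE}, then explain how controls give back the Hautus tests, and finally prove the main results. For a function $m$ on a subinterval of $[1,\infty)$, we denote by $[m]_p$ the norm of $\rho^{\theta_p}m(\rho)$ in $L^{p'}(d\rho/\rho)$.

\subsection{Construction of the control}

\begin{proposition}\label{obs}
Assume $(\mathbf H_{N,\kappa})$, let $\gamma$ be as in Theorem \ref{RE}, and let $\nu>0$.
\begin{itemize}
\item[(a)] If $n\ge0$ is an integer and $\gamma<n+\theta_p$, then $\norm{yR(\omega)^{n+1}}_{X^*}\le C\norm{o_y}_{p'}$ for all $y\in D^*$.
\item[(b)] If $\gamma<\theta_p-\theta_r$, or if $\gamma=0$ and $r=p$, then
\begin{equation}\label{ob}
\norm y_{D^*}+\norm{y\Pa(\cdot)}_{L^{r'}(I,X^*)}\le C\norm{o_y}_{p'},\qquad y\in D^* .
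\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\norm{o_y}_{p'}$ is finite. Write $|y|_n=\norm{yR(\omega)^{n+1}}_{X^*}$.

\step{i} We estimate the observation after time $\nu$. Take $\lambda=z^\alpha$ in \eqref{alg}, multiply by $R(z^\alpha)$ and apply $\II_t$. This gives
\[
\Pa(t)=\sum_{j=0}^{n-1}c_j(t)R(\omega)^{j+1}+R(\omega)^{n+1}Q(t),
\]
where $c_j(t)=\II_t[(\omega-z^\alpha)^j]$ and $Q(t)=\II_t[(\omega-z^\alpha)^n(\omega-\A)R(z^\alpha)]$. The $c_j$ are real analytic, and $|c_j(t)|+\norm{Q(t)}\le Ce^{z_0t}$ for $t\ge\nu/2$.

On the finite-dimensional span of the $c_j$, the norm of $L^1(\nu/2,\nu)$ therefore dominates $\sup_{t\ge\nu}e^{-z_0t}|\cdot|$. For $\norm v\le1$, the function $\sum_jc_j(t)\,y(R(\omega)^{j+1}\B v)$ has norm at most $C(\norm{o_y}_{p'}+|y|_n)$ in $L^1(\nu/2,\nu)$. Hence
\[
o_y(t)\le Ce^{z_0t}\big(\norm{o_y}_{p'}+|y|_n\big),\qquad t\ge\nu .
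\]

\step{ii} Let $a$ be large. Each $\mu\in\Sigma(\beta,a)$ is $z^\alpha$ with $|\arg z|\le\pi/4$, so that $\operatorname{Re}z-z_0\ge|z|/2\ge|\mu|/2$. By \eqref{Lap} and Step-(i), Theorem \ref{RE} applies with
\[
b(\rho)=\int_0^\nu e^{-t\rho^{1/\alpha}/2}o_y(t)\,dt+Ce^{-\nu\rho/2}\big(\norm{o_y}_{p'}+|y|_n\big),\qquad\rho\ge a/2 .
\]
Lemma \ref{Y}(b) gives
\begin{equation}\label{bb}
[b]_p\le C\big(\norm{o_y}_{p'}+e^{-\nu a/8}|y|_n\big),
\end{equation}
with $C$ independent of $a$. Now use \eqref{re} at $s=4a$, H\"older's inequality and $\gamma<n+\theta_p$:
\[
|y|_n\le Ca^{n+1}\norm{yR(4a)^{n+1}}\le e^{C\log^3a}\big(\norm{o_y}_{p'}+e^{-\nu a/8}|y|_n\big).
\]
Fix $a$ so large that the last term can be absorbed. This proves (a).

\step{iii} In case (b) we may take $n=0$, and $|y|_0$ is equivalent to $\norm y_{D^*}$. So \eqref{bb} becomes $[b]_p\le C\norm{o_y}_{p'}$. For $s\ge1$ put
\[
m(s)=\int_{a/2}^\infty\frac{\rho^\gamma b(\rho)}{s+\rho}\,d\rho .
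\]
The resolvent identity and \eqref{re} give $\norm{yR(\mu)}\le C\norm{yR(4a+|\mu|)}\le Cm(|\mu|)$ on $\Sigma(\vartheta,\omega)$.

The function $s^{\theta_p-\gamma}m(s)$ is the multiplicative convolution of $\rho^{\theta_p}b(\rho)$ with $t^{\theta_p-\gamma}/(1+t)$. This kernel is bounded and is integrable for $dt/t$. If $\gamma=0$ and $r=p$, Young's inequality gives $[m]_r\le C[b]_p$. If $\gamma<\theta_p-\theta_r$, H\"older's inequality gives $m(s)\le Cs^{\gamma-\theta_p}[b]_p$, and again $[m]_r\le C[b]_p$. Lemma \ref{Y}(a) now yields \eqref{ob}.
\end{proof}

Since \eqref{ob} holds on all of $D^*$, it produces exact controls without reflexivity.

\begin{proposition}\label{ctl}
If \eqref{ob} holds, then $D\subset\operatorname{Im}\W$ and $(\mathbf U_{p,r})$ holds.
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of all $\W u$ with $\norm u_p\le1$ and $u=0$ near $\nu$. It is an absolutely convex subset of $D$. Since $y\Pa(t)\B$ is norm continuous on $(0,\nu]$, testing with step functions gives $\sup_{\mathcal B}|y|=\norm{o_y}_{p'}$ for $y\in D^*$.

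By \eqref{ob} and the Hahn--Banach theorem, each $\xi\in D$ lies in the closure in $D$ of $C\norm\xi_D\,\mathcal B$. So $\xi=\W u_1+\xi_1$ with $\norm{u_1}_p\le C\norm\xi_D$ and $\norm{\xi_1}_D\le\frac12\norm\xi_D$. Iterating and summing gives $\xi=\W u$ with $\norm u_p\le2C\norm\xi_D$. This applies in particular to $\xi=\Sa(\nu)x_0$.

If $f\in L^r(I,X)$ vanishes near $\nu$, then $\GG f\in D$. By \eqref{ob} it lies in the closure in $D$ of $C\norm f_r\,\mathcal B$. Choose an approximation with error at most $\norm f_r$ in $D$, and remove the error by the previous paragraph. We obtain $\GG f=\W u$ with $\norm u_p\le3C\norm f_r$. Every $f\in L^r(I,X)$ is an absolutely convergent sum of functions that vanish near $\nu$, so $\operatorname{Im}\GG\subset\operatorname{Im}\W$.
\end{proof}

\subsection{Idea of the proof and the converse direction}
The sufficiency argument replaces Plancherel's theorem, which drives the Hilbert space proof in \cite{HS}, by the scalar maximum principle \eqref{max}. This is why the geometry of $X$ plays no role. A Hautus constant $k$ lets elements of $\ker H(\lambda)$ be continued over a relative distance $1/k$, and the weight that pays for this costs a factor $e^{Ck^2}$. A Caputo system tolerates a small power of $|\lambda|$, which leads to the scale $k^2\sim\log|\lambda|$. The use of strictly subharmonic weights is modelled on H\"ormander's $\bar\partial$-method \cite{Ho2}, and the Cauchy--Pompeiu step on Dyn'kin's functional calculus \cite{Dy}.

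In the other direction, a single null control solves the stationary equation for all $\lambda\in\mathcal O$ at once.

\begin{proposition}\label{conv}
Suppose that $\Sa(\nu)x_0+\GG f+\W u=0$. There is a holomorphic $\zeta:\mathcal O\to D\times U$ with
\begin{gather*}
H(\lambda)\zeta(\lambda)=E_\alpha(\nu^\alpha\lambda)x_0+\int_0^\nu e_\lambda(t)f(\nu-t)\,dt,\\
\norm{\zeta(\lambda)}\le C\br\lambda^{-1}\big(\norm{x_0}+\br\lambda^{\theta_r}\norm f_r+\br\lambda^{\theta_p}\norm u_p\big).
\end{gather*}
\end{proposition}

\begin{proof}
Put $T(z)=(z^\alpha-\lambda)^{-1}R(z^\alpha)$, and let $\zeta=(\xi,v)$ with
\[
\xi=\II_\nu[z^{\alpha-1}T]x_0+\int_0^\nu\II_t[T](f+\B u)(\nu-t)\,dt,\qquad v=-\int_0^\nu e_\lambda(t)u(\nu-t)\,dt .
\]
The equation follows from \eqref{ML} and the identity $R(z^\alpha)+(\lambda-\A)T(z)=(z^\alpha-\lambda)^{-1}$.

By \eqref{sep}, both $\norm{T(z)}_{\LL(X,D)}$ and $|z^\alpha-\lambda|^{-1}$ are at most $Cm(|z|^\alpha)$, where $m(\rho)=(\rho+\br\lambda)^{-1}$. We have $[m]_p\le C\br\lambda^{\theta_p-1}$, and likewise for $r$. Lemma \ref{Y}(a) gives the bound. The integrals converge locally uniformly in $\lambda$, so $\zeta$ is holomorphic.
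\end{proof}

\subsection{Main results}

\begin{theorem}\label{A}
Let $X,U$ be Banach spaces, $0<\alpha<1$, $1/\alpha<p<\infty$ and $\nu>0$, and assume \textup{\textbf{(T)}}. The following are equivalent.
\begin{itemize}
\item[(a)] Property $(\mathbf U_{p,p})$ holds.
\item[(b)] $\sup_{\lambda\in\CC}\K(\lambda)<\infty$.
\item[(c)] The system \eqref{lin} with $f=0$ is partially null controllable for every pair in some neighbourhood of $(\A,\B)$ in $\LL(D,X)\times\LL(U,X)$.
\end{itemize}
If $1/\alpha<r<p$, then $(\mathbf U_{p,r})$ holds if and only if $\A$ is bounded and \textup{(b)} holds.
\end{theorem}

\begin{proof}
\step{i} Assume (b). Lemma \ref{KH} gives $(\mathbf H_{0,0})$, so $\gamma=0$. Propositions \ref{obs} and \ref{ctl} then give (a). By \eqref{dual}, condition (b) is stable under small perturbations, and so is \textbf{(T)}. Hence (c) holds too. If moreover $\A$ is bounded, then $\operatorname{Im}\W=D=X$, and $(\mathbf U_{p,r})$ holds for every $r$.

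\step{ii} We show that, for any $r$, property $(\mathbf U_{p,r})$ implies
\begin{equation}\label{nec}
\K(\lambda)\le C\big(1+\br\lambda^{\theta_p-\theta_r}\big),\qquad\lambda\in\CC .
\end{equation}
Outside $\mathcal O$ this follows from \textbf{(T)}. Let $\lambda\in\mathcal O$. Since $E_{\alpha,\alpha}(0)\ne0$, we have $|e_\lambda(t)|\ge ct^{\alpha-1}$ when $t^\alpha\br\lambda\le c$. Thus $\norm{e_\lambda}_{r'}\ge c\br\lambda^{\theta_r-1}$.

Given $x$, we can therefore find $f$, a scalar function times $x$, with
\[
\int_0^\nu e_\lambda(t)f(\nu-t)\,dt=x,\qquad \norm f_r\le C\br\lambda^{1-\theta_r}\norm x .
\]
By Lemma \ref{range} there is $u$ with $\GG f+\W u=0$ and $\norm u_p\le C\norm f_r$. Proposition \ref{conv} with $x_0=0$ gives \eqref{nec}. In particular (b) holds when $r\le p$.

\step{iii} Suppose that (b) fails, and let $\varepsilon>0$ be small. The set where $1/\K<\varepsilon$ is open and nonempty, so it contains a point $\lambda$ with $E_\alpha(\nu^\alpha\lambda)\ne0$. We have $\lambda\in\mathcal O$, since $\K$ is bounded outside $\mathcal O$. By \eqref{dual} there is a unit $y\in X^*$ with $\norm{yH(\lambda)}<\varepsilon$. Choose $x$ with $y(x)=1$ and $\norm x\le2$. As in Eising's finite-dimensional argument \cite{Ei}, put
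\[
\A'\xi=\A\xi+y((\lambda-\A)\xi)\,x,\qquad \B'v=\B v-y(\B v)\,x .
\]
Both perturbations have norm at most $2\varepsilon$, and $y\A'=\lambda y$, $y\B'=0$. Hence $y(z^\alpha-\A')^{-1}=(z^\alpha-\lambda)^{-1}y$ on $\mathcal C$. By \eqref{ML}, the solution of the perturbed system with $x_0=x$ and $f=0$ satisfies $y(q(\nu))=E_\alpha(\nu^\alpha\lambda)\ne0$ for every control. So (c) fails.

\step{iv} Finally let $(\mathbf U_{p,r})$ hold with $r<p$. Take $s=z^\alpha$ large, $\norm x\le1$, and $f(\nu-t)=e^{-zt}x$. By \eqref{Lap} and Lemma \ref{range},
\[
R(s)x=\W u+O(e^{-\nu z/2}),\qquad \norm u_p\le Cs^{-\theta_r}.
\]
By \eqref{Pb}, $\norm{\A R(s)\Pa(t)}\le C\min\{t^{\alpha-1},(st)^{-1}\}$. The right side has $L^{p'}$ norm at most $Cs^{\theta_p-1}$. Applying $\A R(s)$ to the last display, we find
\[
\norm{\A R(s)^2}\le Cs^{-1+\theta_p-\theta_r},
\]
which is integrable at infinity. Since $\frac d{ds}(sR(s))=-\A R(s)^2$, the operators $sR(s)$ converge in norm to their strong limit, the identity. They are thus onto for large $s$. So $D=X$ and $\A$ is bounded.
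\end{proof}

Without a source, the iterated test gives an exact criterion for smooth data. Its necessity comes from the algebraic decay \eqref{asy}, which is specific to $\alpha<1$.

\begin{theorem}\label{B}
Let $X$ be a Banach space, $U$ a reflexive Banach space, $0<\alpha<1$ and $1/\alpha<p<\infty$. Assume \textup{\textbf{(T)}} and take $f=0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\nu>0$ there is an integer $n$ such that each $x_0\in D(\A^n)$ can be steered to $q(\nu)=0$ by a control in $L^p(I,U)$.
\item[(b)] The iterated Hautus test holds.
\end{itemize}
In that case $n$ can be chosen independently of $\nu$ and $p$. In \textup{(a)} a single time $\nu$ is enough if $E_\alpha(\nu^\alpha\,\cdot)$ has no zero on the spectrum of $\A$.
\end{theorem}

\begin{proof}
Assume (b), and take an integer $n\ge\gamma$. Proposition \ref{obs}(a) and Lemma \ref{range} give $D(\A^{n+1})\subset\operatorname{Im}\W$. Since $\Sa(\nu)$ maps $D(\A^n)$ into $D(\A^{n+1})$, (a) follows.

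Assume (a), and fix $\nu$ and the corresponding $n$. For $x\in X$, Lemma \ref{range} gives a null control for $x_0=R(\omega)^nx$ of norm at most $C\norm x$. Let $\zeta$ be given by Proposition \ref{conv}. By \eqref{alg}, the function
\[
\tilde\zeta(\lambda)=\Big(\sum_{j=0}^{n-1}(\omega-\lambda)^jR(\omega)^{j+1}x,\,0\Big)+\frac{(\omega-\lambda)^n}{E_\alpha(\nu^\alpha\lambda)}\,\zeta(\lambda)
\]
solves $H(\lambda)\tilde\zeta(\lambda)=x$ holomorphically on $\mathcal O$, away from the zeros of the denominator. By \eqref{asy}, $\|\tilde\zeta(\lambda)\|\le C\br\lambda^{n+1}\norm x$ for large $\lambda\in\mathcal O$.

If $\varepsilon$ is small and $|\lambda_0|$ is large, the disc $|\lambda-\lambda_0|\le\varepsilon\br{\lambda_0}$ lies in $\mathcal O$ or in $\Sigma(\vartheta,\omega)$. In the second case we use the solution $(R(\lambda)x,0)$. So each such disc carries a holomorphic solution bounded by $C\br{\lambda_0}^{n+1}\norm x$.

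Every remaining point $\lambda_0$ has a neighbourhood, independent of $x$, that carries a holomorphic solution bounded by $C\norm x$. Off the spectrum we use the resolvent. On the spectrum we use the construction above for a time $\nu'$ with $E_\alpha(\nu'^\alpha\lambda_0)\ne0$. Every small $\nu'$ qualifies, and so does $\nu$ under the last assumption of the theorem. By compactness, after decreasing $\varepsilon$ and increasing $C$, the conclusion of the previous paragraph holds for all $\lambda_0\in\CC$.

By Cauchy's estimates, the Taylor coefficients at $\lambda_0$ satisfy \eqref{chain} with $\kappa=0$, $N=n+1$ and $K=\max\{C,1/\varepsilon\}$.
\end{proof}

\begin{theorem}\label{C}
\textup{(a)} Let $X,U$ be Banach spaces and $0<\alpha<1$, and assume \textup{\textbf{(T)}}. If $\K$ is finite on $\CC$ and $\K(\lambda)=o(\sqrt{\log|\lambda|})$ as $\lambda\to\infty$, then $(\mathbf U_{p,r})$ holds for all $1/\alpha<p<r<\infty$ and $\nu>0$.

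\textup{(b)} There are Hilbert spaces $X,U$, a generator $\A$ of an analytic contraction semigroup with compact resolvent, and a bounded $\B$, with the following properties. One has $\K(\lambda)\le C\sqrt{\log(2+|\lambda|)}$ on $\CC$, but \eqref{lin} with $f=0$ is not partially null controllable for any $\alpha\in(0,1)$, $p\in(1/\alpha,\infty)$ or $\nu>0$.
\end{theorem}

\begin{proof}
For (a), choose $\kappa\in(0,1]$ with $c_0\kappa<\theta_p-\theta_r$. Then apply Lemma \ref{KH} and Propositions \ref{obs} and \ref{ctl}. We prove (b) in three steps.

\step{i} We use truncations of the annihilation operator of the harmonic oscillator. On $\CC^n$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_{n-1}$, let
\[
J_n\mathbf e_0=0,\qquad J_n\mathbf e_j=\sqrt{j/n}\;\mathbf e_{j-1},\qquad B_nv=v\,\mathbf e_{n-1}\quad(v\in\CC).
\]
Put $s_n=(3/2)^n$, and on the Hilbert sums $X=\bigoplus_{n\ge1}\CC^n$ and $U=\ell^2$ define
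\[
\A=\bigoplus_ns_n(J_n-2),\qquad \B=\bigoplus_nB_n .
\]
Since $\norm{J_n}\le1$, the numerical range of $-\A$ lies in $|\arg z|\le\pi/6$, and the inverse of the $n$th block has norm at most $1/s_n$. So $\A$ generates an analytic contraction semigroup and has compact resolvent.

\step{ii} Evaluation on the basis gives $J_nJ_n^*-J_n^*J_n+B_nB_n^*=1/n$. For every $\mu\in\CC$, therefore,
\[
(\mu-J_n)(\mu-J_n)^*+B_nB_n^*=(\mu-J_n)^*(\mu-J_n)+\frac1n\ge\frac1n .
\]
The $n$th block of the equation $H(\lambda)(\xi,v)=x$ reads $(\mu-J_n)s_n\xi_n+B_nv_n=x_n$, with $\mu=2+\lambda/s_n$. It thus has a solution with $s_n^2\norm{\xi_n}^2+|v_n|^2\le n\norm{x_n}^2$. We use this solution when $s_n<2|\lambda|$, in which case $n\le C\log(2+|\lambda|)$. When $s_n\ge2|\lambda|$ we have $|\mu|\ge3/2$, and we take $v_n=0$, $s_n\norm{\xi_n}\le2\norm{x_n}$. Summing over $n$ gives the bound on $\K$.

\step{iii} Let $x_0$ be the vector $\mathbf e_0$ of the $n$th block, and $y$ the corresponding coordinate functional. Only the term $J_n^{n-1}$ of the resolvent expansion contributes to $yR(\mu)\B$. For $\operatorname{Re}\mu>0$ this gives
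\[
\norm{yR(\mu)\B}\le\frac{s_n^{n-1}}{|\mu+2s_n|^n}\le\frac{2^{1-n}}{|\mu|}.
\]
By Lemma \ref{Y}(a), $\norm{y\W}\le C2^{-n}$. On the other hand, \eqref{asy} gives $y(\Sa(\nu)x_0)=E_\alpha(-2s_n\nu^\alpha)\ge c(2/3)^n$ for large $n$. Any null control for the unit vector $x_0$ thus has norm at least $c(4/3)^n$. By Lemma \ref{range}, the system is not partially null controllable.
\end{proof}

We now return to the inclusion. The passage from the linear to the semilinear problem is the subject of \cite{KDP}. We give a direct proof in which the nonlocal value and the control are both part of the fixed point variable. Keeping all null controls of bounded norm, instead of selecting the minimal one, makes the values convex.

\begin{theorem}\label{D}
Let $X,U$ be reflexive and assume \textup{\textbf{(T)}}. The inclusion \eqref{inc} is partially null controllable for all $F,g$ satisfying \textup{\textbf{(F1)}--\textbf{(F3)}} and \textup{\textbf{(g)}} if and only if $(\mathbf U_{p,r})$ holds. For $r=p$ this happens exactly when $\K$ is bounded. For $r>p$ it happens under the assumptions of Theorem \textup{\ref{C}(a)}.
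\end{theorem}

\begin{proof}
The choice $F(t,x)=\{f(t)\}$, $g=\{0\}$ shows that $(\mathbf U_{p,r})$ is necessary. Conversely, assume $(\mathbf U_{p,r})$. By Lemma \ref{range}, all data $(x,f)$ admit a null control of norm at most $C_*(\norm x+\norm f_r)$.

Fix $x_0$. Let $\mathcal Q$ be the set of $(w,f,u)\in X\times L^r(I,X)\times L^p(I,U)$ with
\[
\norm w\le g_l,\qquad \norm{f(t)}\le\eta_l(t)\ \text{a.e.},\qquad \norm u_p\le\varrho_l:=C_*(\norm{x_0}+g_l+\norm{\eta_l}_r).
\]
It is convex and weakly compact. Let $q=q(w,f,u)$ be the mild solution of \eqref{lin} with initial value $x_0+w$. It is a continuous affine function of $(w,f,u)$ with values in $C(I,X)$, and $\norm q\le C(\norm{x_0}+g_l+\norm{\eta_l}_r)$. By \textbf{(F3)} and \textbf{(g)} we can fix $l$ so that $\norm q\le l$ on $\mathcal Q$. Define
\[
\Upsilon(w,f,u)=g(q)\times S_F(q)\times\{\tilde u:\ \norm{\tilde u}_p\le\varrho_l,\ \Sa(\nu)(x_0+w)+\GG f+\W\tilde u=0\}.
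\]
By Lemma \ref{sel} and \textbf{(g)}, the values of $\Upsilon$ are nonempty convex subsets of $\mathcal Q$, and its graph is weakly sequentially closed. The graph is then weakly compact by the Eberlein--\v Smulian theorem. The Kakutani--Fan--Glicksberg theorem \cite{Gl} gives a fixed point. Its trajectory is a mild solution of \eqref{inc} with $q(\nu)=0$. The last two assertions follow from Theorems \ref{A} and \ref{C}.
\end{proof}

\section{Application}

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, consider the cross-diffusion system
\begin{equation}\label{pde}
\Da z=\mathsf D(\tau)\Delta z+\sum_{j=1}^d\mathsf C_j(\tau)\partial_jz+\mathsf C_0(\tau)z+\mathsf b(\tau)u+f,\qquad (t,\tau)\in I\times\mathbb T^d ,
\end{equation}
with $n$ components and $n_0$ controls. The coefficients are smooth matrices, and the eigenvalues of $\mathsf D(\tau)$ have positive real parts. Neither symmetry nor diagonalizability is required. Take $X=L^m(\mathbb T^d,\CC^n)$ and $U=L^m(\mathbb T^d,\CC^{n_0})$, $1<m<\infty$. The differential operator $\A$ in \eqref{pde} is normally elliptic, so with domain $W^{2,m}$ it generates an analytic semigroup with compact resolvent. The operator $\B$ is multiplication by $\mathsf b$.

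\begin{proposition}\label{app}
Let $0<\alpha<1$, $1/\alpha<p<\infty$ and $\nu>0$. System \eqref{pde} has property $(\mathbf U_{p,p})$ if and only if
\begin{itemize}
\item[(i)] $\operatorname{rank}\,[\mathsf b(\tau)\,|\,\mathsf D(\tau)\mathsf b(\tau)\,|\cdots|\,\mathsf D(\tau)^{n-1}\mathsf b(\tau)]=n$ for every $\tau\in\mathbb T^d$, and
\item[(ii)] $\B^*$ annihilates no eigenfunction of $\A^*$.
\end{itemize}
\end{proposition}

\begin{proof}
The operator $\lambda-\A$ is Fredholm, so $H(\lambda)$ has closed range. Thus (ii) says exactly that $\K$ is finite everywhere, and then $\K$ is locally bounded. By Theorem \ref{A}, it remains to show that (i) is equivalent to the boundedness of $\K$ near infinity.

Assume (i), and write $\lambda=\hbar^{-2}\mu$ with $|\mu|=1$ and $0<\hbar\le1$. For $\eta\in\mathbb R^d$ put
\[
\mathsf p=\mu+|\eta|^2\mathsf D(\tau),\qquad \mathsf G=\mathsf p\mathsf p^*+\mathsf b\mathsf b^* .
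\]
By the finite-dimensional Hautus lemma, $\mathsf G$ is positive definite. By ellipticity and compactness, $\mathsf G\ge c(1+|\eta|)^4$. So $\mathsf p^*\mathsf G^{-1}$ and $\mathsf b^*\mathsf G^{-1}$ are symbols of orders $-2$ and $-4$, uniformly in $\mu$. Let
\[
\operatorname{Op}(\mathsf a)x=\sum_{j\in\mathbb Z^d}e^{ij\cdot\tau}\mathsf a(\tau,\hbar j)\hat x(j).
\]
For symbols of order zero these operators are bounded on $L^m$, uniformly in $\hbar$. Set
\[
\zeta=\big(\hbar^2\operatorname{Op}(\mathsf p^*\mathsf G^{-1})x,\ \operatorname{Op}(\mathsf b^*\mathsf G^{-1})x\big).
\]
Leibniz's rule gives $\norm\zeta\le C\norm x$ and $\norm{H(\lambda)\zeta-x}\le C\hbar\norm x$. A Neumann series bounds $\K(\lambda)$ for small $\hbar$.

If (i) fails at $\tau_0$, there are a row vector $\mathsf e\ne0$ and a number $\mathsf d\neq0$ with $\mathsf e\mathsf D(\tau_0)=\mathsf d\,\mathsf e$ and $\mathsf e\mathsf b(\tau_0)=0$. For $l\in\mathbb N$ put
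\[
\lambda_l=-\mathsf d\,l^2,\qquad y_l(x)=\int_{\mathbb T^d}\psi(\tau)e^{il\tau_1}\,\mathsf e\,x(\tau)\,d\tau,
\]
where $\psi$ is smooth and normalized so that $\norm{y_l}=1$. Given $\varepsilon>0$, let $\psi$ be supported close enough to $\tau_0$. Then $\norm{y_l\B}\le\varepsilon$, and integration by parts gives $|y_l((\lambda_l-\A)\xi)|\le(\varepsilon l^2+C_\psi l)\norm\xi$. If $\K$ were bounded near infinity, \eqref{gain} would give $1\le C(\varepsilon+C_\psi/l)$ with $C$ independent of $\varepsilon$ and $l$. This is impossible.
\end{proof}

For example, the equations $\Da z_i=d_i(\Delta-1)z_i+u+f_i$, $1\le i\le n$, with constants $d_i>0$ and one common scalar control, have property $(\mathbf U_{p,p})$ exactly when the $d_i$ are distinct. Indeed, (i) is a Vandermonde condition. When it holds, the nonzero components of an eigenfunction of $\A^*$ lie in different eigenspaces of $\Delta$ and cannot sum to zero, so (ii) holds. Theorem \ref{D} then applies to the corresponding inclusions.

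\begin{remark}
The restriction to smooth data in Theorem \ref{B} cannot be dropped. Take $\A(z_1,z_2)=(\Delta z_1,\Delta z_2+z_1)$ and $\B v=(v,0)$. For $x\in D$, the equation $H(\lambda)(\xi,v)=x$ has the solution
\[
\xi=(-x_2,0),\qquad v=x_1+(\lambda-\Delta)x_2 .
\]
Together with \eqref{alg} for $n=1$, this gives for every $x\in X$ a solution that is a quadratic polynomial in $\lambda$, with coefficients bounded by $C\norm x$. So the iterated test holds.

However, the choice $x=(0,e^{il\tau_1})$ shows that $\K(-l^2)\ge cl^2$. If all states in $X$ were controllable, Proposition \ref{conv} and \eqref{asy} would give $\K(-l^2)\le Cl^{2\theta_p}$ for large $l$. Since $\theta_p<1$, some states are not controllable.
\end{remark}

\section{Appendix}

\begin{lemma}\label{Y}
\textup{(a)} Let $\Phi$ be a continuous function on $\mathcal C$ with values in a Banach space. Suppose that $\norm{\Phi(z)}\le m(|z|^\alpha)$, where $m$ is nonincreasing on $[1,\infty)$. Then $t\mapsto\II_t[\Phi]$ has $L^{r'}(I)$ norm at most $C[m]_r$.

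\textup{(b)} If $0\le o\in L^{p'}(I)$ and $m(\rho)=\int_0^\nu e^{-t\rho^{1/\alpha}/2}o(t)\,dt$, then $[m]_p\le C\norm o_{p'}$.
\end{lemma}

\begin{proof}
In (a), the arc of $\mathcal C$ contributes at most $Cm(2\omega)\le C[m]_r$. The contribution of the rays, multiplied by $t^{1/r'}$, is at most
\[
C\int_{z_0}^\infty(zt)^{1/r'}e^{-zt|\cos\varphi|}\;z^{1/r}m(z^\alpha)\,\frac{dz}z .
\]
In (b) we have
\[
z^{1/p}m(z^\alpha)=\int_0^\nu(zt)^{1/p}e^{-zt/2}\;t^{1/p'}o(t)\,\frac{dt}t .
\]
Both assertions follow from Young's inequality on the multiplicative group $(0,\infty)$ and the substitution $\rho=z^\alpha$.
\end{proof}

The last lemma is a standard selection result (compare \cite{KP}).

\begin{lemma}\label{sel}
Let $X$ be reflexive and assume \textup{\textbf{(F1)}--\textbf{(F3)}}. Let $q_j:I\to X$ be uniformly bounded, with $q_j(t)\rightharpoonup q(t)$ for every $t$. If $f_j\in S_F(q_j)$ and $f_j\rightharpoonup f$ in $L^r(I,X)$, then $f\in S_F(q)$. Moreover, $S_F(q)$ is nonempty and convex for every $q\in C(I,X)$.
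\end{lemma}

\begin{proof}
By Mazur's theorem, for a.e.\ $t$ the vector $f(t)$ lies in the closed convex hull of every tail of $(f_j(t))$. This sequence is bounded, and by \textbf{(F2)} all its weak subsequential limits lie in $F(t,q(t))$. Hence for every $y\in X^*$,
\[
\operatorname{Re}y(f(t))\le\limsup_j\operatorname{Re}y(f_j(t))\le\sup_{F(t,q(t))}\operatorname{Re}y .
\]
By separation, $f(t)\in F(t,q(t))$.

Given $q\in C(I,X)$, approximate it uniformly by step functions $q_j$. By \textbf{(F1)} and \textbf{(F3)} there are $f_j\in S_F(q_j)$, bounded in $L^r(I,X)$. Any weak subsequential limit belongs to $S_F(q)$ by the first part. Convexity follows from \textbf{(F1)}.
\end{proof}

\end{document}
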